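# The price of a Bregman proximal augmented Lagrangian step: Relative errors, lower bounds and a near-optimal first-order oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many matrix-vector products it takes to run the entropic proximal augmented Lagrangian method with relative errors. The primal kernel is quadratic or the piecewise exponential kernel of Laude and Patrinos, the tolerance is fixed in $(0,1)$, and the method starts at $(0,\mathbf 1)$. We consider linear programs with $d$ variables and constraints in total, whose data vectors and some primal-dual solution have entries bounded by one. For $S$ above a constant, making the step-sizes sum to $S$ costs $\min\{d,d^{1/3}S^{2/3}\}$ products in the worst case if the matrix has spectral norm at most one. It costs $\min\{d,d^{1/4}S^{1/2}\}$ if the absolute row and column sums are at most one. The lower bounds hold for every step-size rule and every randomized inner solver, even when a solution is known in advance. The upper bounds are deterministic and count products only. We also show that, up to logarithms, the ergodic iterate can need $d^{1/3}$, respectively $d^{1/4}$, products to reach a fixed root-mean-square infeasibility. The primal-dual hybrid-gradient method reaches it with a constant number.

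**Keywords:** augmented Lagrangian · Bregman distance · relative errors · oracle complexity · linear programming

**AMS Subject Classification:** 65K05 · 90C05 · 90C60

## 1 Introduction

In this paper we ask how much first-order work the Bregman proximal augmented Lagrangian method requires. Laude and Patrinos [12] analyze the method under the relative error test of Solodov and Svaiter [14]. Their ergodic bound is proportional to $1/\sum_k\sigma_k$, so growing step-sizes $\sigma_k$ give rates of any order. For linear inequalities they propose anisotropic proximal gradient [11] as a linearly convergent inner solver. Related ergodic bounds appear in [10, 16]. These rates count outer steps.

We count products with the constraint matrix instead. On the normalized linear programs of Section 2 we show that the test itself forces a polynomial dependence on the dimension, and we find the exact exponents (Theorems 3.5 and 3.10). With quadratic primal and dual kernels there is no such dependence. As a consequence, no first-order inner solver has a linear rate that depends only on the step-size and on the row and column sums of the matrix (Corollary 3.7). Our hard matrices have entries of both signs.

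The closest lower bounds concern the cost of finding a solution, of a linear system [1, 4] or of a matrix game [9, 15]. In our instances the solution is known, and only producing iterates that pass the test is expensive. The use of Gaussian conditioning and small singular values follows [1]. The upper bound adapts the method of Karmarkar, O'Carroll and Sidford [8] for ball-simplex games to games with an additional known term.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and exponentials, square roots and products of vectors are entrywise.

## 2 Preliminaries

We consider the linear program

$$\min_{x\in\mathbb R^n}\ \langle c,x\rangle\quad\text{subject to}\quad Ax\le b, \tag{1}$$

with $A\in\mathbb R^{m\times n}$, size $d:=m+n$ and Lagrangian $L(x,y)=\langle c,x\rangle+\langle y,Ax-b\rangle$ for $y\ge0$.

**Definition 2.1** (normalized programs). *Assume that $L$ has a saddle-point $z^\star=(x^\star,y^\star)$ and that all entries of $b,c,x^\star,y^\star$ lie in $[-1,1]$. The program belongs to $\mathcal C_{2/3}$ if $\|A\|\le1$. It belongs to $\mathcal C_{1/2}\subset\mathcal C_{2/3}$ if all absolute row and column sums of $A$ are at most $1$.*

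The dual kernel is $\phi(y)=\sum_j (y_j\log y_j-y_j)$. The primal kernel is $\psi(x)=\sum_i\ell(x_i)$ with $\ell(t)=t^2/2+\chi(t)$, where either $\chi=0$ or

$$\chi(t)=\begin{cases}0&t\le0\\ e^t-1-t-t^2/2&t>0.\end{cases}$$

Up to an affine term the second choice is the kernel of [12, (39)]. In both cases $\psi$ is $1$-strongly convex, $\psi(0)=0$ and $\nabla\psi(0)=0$. We put $\Phi(x,y)=\psi(x)+\phi(y)$ and write $D_\psi,D_\phi,D_\Phi$ for the Bregman distances.

Fix $\rho\in[0,1)$ and $z^0=(x^0,y^0)=(0,\mathbf 1)$. For (1) the method [12, (17)–(20)] reads

$$y^{k+1}=y^k\exp\big(\sigma_k(As^{k+1}-b)\big), \tag{2}$$
$$\nabla\psi(x^{k+1})=\nabla\psi(x^k)-\sigma_k(c+A^\top y^{k+1}), \tag{3}$$
$$D_\psi(s^{k+1},x^{k+1})\le\rho M_k,\qquad M_k:=D_\psi(s^{k+1},x^k)+D_\phi(y^{k+1},y^k). \tag{4}$$

A *run* is a sequence satisfying (2)–(4) for $k=0,\dots,K-1$, with arbitrary $K\ge1$ and $\sigma_k>0$. Its *length* is $S_K=\sum_{k<K}\sigma_k$. Its ergodic iterate is $\breve s=S_K^{-1}\sum_{k<K}\sigma_ks^{k+1}$, and $\breve y$ is defined in the same way.

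By [12, Lemma 3.3], the iterates $z^k=(x^k,y^k)$ of every run satisfy

$$D_\Phi(z^\star,z^{k+1})+(1-\rho)M_k\le D_\Phi(z^\star,z^k). \tag{5}$$

By [12, Theorem 3.9], $L(\breve s,y)-L(x,\breve y)\le D_\Phi((x,y),z^0)/S_K$ for all $x$ and all $y\ge0$. Take $x=x^\star$ and $y=y^\star+\sqrt d\,u$, where $u$ is the unit vector along $[A\breve s-b]_+$. Since $D_\phi(y,\mathbf 1)\le\|y-\mathbf 1\|^2$, normalized programs satisfy

$$d^{-1/2}\|[A\breve s-b]_+\|\le5/S_K. \tag{6}$$

By the same argument and [3, Theorem 1], $T$ iterations of the primal-dual hybrid-gradient method (PDHG) bring this quantity to $O(1/T)$.

**Definition 2.2** (implementation). *An implementation is a possibly randomized algorithm that knows $b$ and $c$, accesses $A$ through adaptively chosen exact products $x\mapsto Ax$ and $y\mapsto A^\top y$, and outputs $(\sigma_k,s^{k+1},y^{k+1})_{k<K}$. It returns a run if these, with $x^k$ given by (3), satisfy (2) and (4). Its cost is the number of products.*

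The subproblem at step $k$ is to minimize

$$Q(x)=\sigma_k\langle c,x\rangle+\sum_jy_j^ke^{\sigma_k(Ax-b)_j}+D_\psi(x,x^k).$$

Let $\hat x$ be its minimizer. If $s^{k+1}=s$, then $\nabla Q(s)=\nabla\psi(s)-\nabla\psi(x^{k+1})$. Strong convexity of $\psi$ gives $D_\psi(s,x^{k+1})\le\frac12\|\nabla Q(s)\|^2$ and $M_k\ge\frac12\|s-x^k\|^2$. Hence $s$ passes the test (4) whenever, for some $L_Q\ge1$,

$$\|\nabla Q(s)\|\le L_Q\|s-\hat x\|\quad\text{and}\quad\|s-\hat x\|\le\frac{\sqrt\rho}{2L_Q}\|x^k-\hat x\|. \tag{7}$$

For comparison, suppose that both kernels are quadratic and $\|A\|\le1$. The subproblem then has condition number at most $1+\sigma_k^2$. For $\rho>0$ an accelerated gradient method achieves (7) with $O((1+\sigma_k)\log((2+\sigma_k)/\rho))$ products in every dimension.

## 3 Complexity of the Bregman proximal augmented Lagrangian method with relative errors

The hard programs consist of a large binary tree and a small block $G$ attached to its root. The tree acts as a lever between the mean of the leaves and the root. The exponential update tolerates only a logarithmic violation of each constraint, so a long run must respect the block and move the leaves. Because $\rho<1$, the leaves can move only if the multipliers contain an approximate null vector of $G^\top$.

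Let $N=2^J$, $\lambda\in(0,4/3]$, $2\le g\le N$, and let $G\in\mathbb R^{g\times(g-1)}$ satisfy $\|G\|\le1$. Take the complete binary tree with $N$ leaves at level $0$ and the root at level $J$. A vector $\xi$ consists of one variable $\xi_v$ for each node and a block $\zeta\in\mathbb R^{g-1}$. Define $B\xi$ to have the entries

$$\xi_v-\tfrac\lambda2(\xi_{v'}+\xi_{v''})\quad\text{for each node $v$ with children $v',v''$},$$

followed by the $g$ *block rows* $\xi_{\rm root}e_1-G\zeta$.

Fix an integer $J_0\geq 1$, depending only on $\rho$, such that $18(8/9)^{J_0/2}\le(1-\rho)/64$. Assume $J>J_0$ and put $\beta=(3/4)^{J_0}$. Let $h$ equal $\beta\lambda^j$ on level $j$ and $0$ on the block. Let $\xi^\star$ agree with $h$ on levels $0,\dots,J_0$ and vanish elsewhere. Since $\lambda^2/2\le8/9$,

$$\|\xi^\star\|\le3\beta\sqrt N,\qquad\|h-\xi^\star\|\le3(8/9)^{J_0/2}\beta\sqrt N. \tag{8}$$

The program is

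$$A=\frac18\begin{pmatrix}B&-B\\-B&B\end{pmatrix},\qquad x^\star=\tfrac12(\xi^\star,-\xi^\star),\qquad b=Ax^\star,\qquad c=0. \tag{9}$$

Since $A^\top\mathbf 1=0$, the pair $(x^\star,\mathbf 1)$ is a saddle-point. Neither this pair nor $b$ depends on $G$. We have $m\le4N$ and $6N\le d\le10N$.

Without $G$, the absolute row and column sums of $B$ are at most $7/3$ and $2$. Also $\|\xi^\star\|_\infty\le1$. Thus (9) lies in $\mathcal C_{2/3}$. It lies in $\mathcal C_{1/2}$ if the absolute row and column sums of $G$ are at most $1$.

We split vectors into the halves $(\cdot)_+$ and $(\cdot)_-$ indicated by (9). For a run define

$$Y^k=\frac18\sum_{i<k}\sigma_i(y^{i+1}_--y^{i+1}_+),\qquad p^k=B^\top Y^k,\qquad\mathcal E_k=\langle\xi^\star,p^k\rangle.$$

**Lemma 3.1** (energy bounds). *Every run on (9) satisfies, for $1\le k\le K$,*

$$\|p^k\|\le6\beta\sqrt N,\qquad\|y^k\|_1\le22N,\qquad\mathcal E_k\ge\tfrac{1-\rho}4\|s^k\|^2.$$

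*Proof.* By (3) we have $\nabla\psi(x^k)=(p^k,-p^k)$. Therefore

$$D_\psi(x^\star,x^k)=D_\psi(x^\star,0)+D_\psi(0,x^k)-\mathcal E_k.$$

Summing (5) with $y^\star=y^0=\mathbf 1$ yields

$$\mathcal E_k\ge D_\psi(0,x^k)+D_\phi(\mathbf 1,y^k)+(1-\rho)M_{k-1}. \tag{10}$$

We have $\ell^*\ge0$, and $\ell^*(t)=t^2/2$ for $t\le0$. Thus $D_\psi(0,x^k)=\psi^*(p^k,-p^k)\ge\frac12\|p^k\|^2$. Together with $\mathcal E_k\le\|\xi^\star\|\|p^k\|$ and (8), this gives the first bound and $\mathcal E_k\le18N$.

By (2), $y^k_+y^k_-=\mathbf 1$. Hence $D_\phi(\mathbf 1,y^k)=\|y^k\|_1-m$, which gives the second bound.

Finally, (4) implies $M_{k-1}\ge\frac12\|s^k-x^k\|^2$. Since $D_\psi(0,x^k)\ge\frac12\|x^k\|^2$, the third bound follows from (10). □

Put $\breve\xi=\breve s_+-\breve s_-$, and let $\mu_j$ be the mean of $\breve\xi-\xi^\star$ over level $j$. Among the restrictions of $Y^1,\dots,Y^K$ to the block rows, let $\eta\in\mathbb R^g$ be one with the largest first entry. Computing $\eta$ from the output of an implementation takes no products.

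**Lemma 3.2** (moving the leaves). *If $|\mu_0|\le\beta/2$, then $\eta_1>0$ and*

$$\|G^\top\eta\|\le\frac{384\,\lambda^J}{(1-\rho)\sqrt N}\,\eta_1.$$

*Proof.* The mean of $\breve\xi$ over the leaves is at least $\beta/2$, so $\|\breve s\|^2\ge\frac12\|\breve\xi\|^2\ge\beta^2N/8$. By convexity some $s^k$ satisfies the same bound. Lemma 3.1 then gives $\mathcal E_k\ge(1-\rho)\beta^2N/32$. By (8) and the choice of $J_0$,

$$\langle Bh,Y^k\rangle=\langle h,p^k\rangle\ge\mathcal E_k-\|h-\xi^\star\|\|p^k\|\ge(1-\rho)\beta^2N/64.$$

The only nonzero entry of $Bh$ is $\beta\lambda^J$, in the first block row. Thus $\eta_1\ge(1-\rho)\beta N/(64\lambda^J)$. On the other hand, $-G^\top\eta$ is a subvector of one of the $p^i$, so $\|G^\top\eta\|\le6\beta\sqrt N$. □

Let $r=B(\breve\xi-\xi^\star)$, so that $A\breve s-b=(r,-r)/8$. Let $\bar r_j$ be the mean of $r$ over the tree rows of level $j$. The next lemma is where the entropy is essential.

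**Lemma 3.3** (rigidity). *Let $G^\top\nu=0$ and $\nu_1=1$. Every run on (9) satisfies*

$$\mu_0=\lambda^{-J}\mu_J-\sum_{j=1}^J\lambda^{-j}\bar r_j,\qquad|\bar r_j|\le\frac{32j}{S_K},\qquad|\mu_J|\le\frac{32J\|\nu\|_1}{S_K}.$$

*Proof.* The identity follows by telescoping $\bar r_j=\mu_j-\lambda\mu_{j-1}$.

By (2), $y^K=\exp(S_K(A\breve s-b))$. Lemma 3.1 therefore gives $\sum_i\exp(S_K|r_i|/8)\le22N$. Level $j$ has $N/2^j$ rows, so Jensen's inequality yields $S_K|\bar r_j|/8\le\log(22\cdot2^j)\le4j$.

Likewise $S_K|r_i|/8\le\log(22N)\le4J$ for each row. The inner product of $\nu$ with the block part of $r$ equals $\mu_J$, which proves the last bound. □

To make $\eta$ hard to find we choose $G$ at random. We use two facts about the smallest singular value $s_{\min}$ of a matrix with independent standard Gaussian entries.

- For size $k\times k$ and fixed $t>0$, we have $\mathbb P(\sqrt k\,s_{\min}\le t)\to1-e^{-t-t^2/2}$ as $k\to\infty$ [5].
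- For size $g\times(g-1)$ with $g\ge3$, we have $\mathbb P(s_{\min}\le t)\le gt^2$ for all $t>0$ [7, Proposition A.3].

**Lemma 3.4** (Gaussian block). *There are absolute constants $C_1\ge1$ and $g_0$ such that the following holds for $g\ge g_0$, $\tau=1/160$ and a standard Gaussian $W\in\mathbb R^{g\times(g-1)}$.*

(i) *With probability at least $0.95$: $\|W\|\le3\sqrt g$; all absolute row and column sums are at most $2g$; some $\nu\in\ker W^\top$ has $\nu_1=1$ and $\|\nu\|_1\le C_1g$; and*

$$|u_1|\le C_1\big(\|u\|/\sqrt g+\|W^\top u\|\big)\quad\text{for all }u\in\mathbb R^g.$$

(ii) *An algorithm using at most $g/4$ products with $W$ and $W^\top$ finds $u\ne0$ with $\|W^\top u\|\le\tau\|u\|/\sqrt g$ with probability at most $0.05$.*

*Proof.* (i) By Gaussian concentration, the bounds on the norm and on the sums hold with probability tending to one.

A unit vector $\omega$ spanning $\ker W^\top$ is, up to sign, uniform on the sphere. For large $C_1$ we thus have $1/C_1\le\sqrt g|\omega_1|\le C_1$ with probability at least $0.99$. Take $\nu=\omega/\omega_1$.

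Since $e_1=\omega_1\omega+WW^\dagger e_1$, it remains to bound $\|W^\dagger e_1\|$. Let $w^\top$ be the first row of $W$, let $W_0$ be the remaining square matrix, and put $v=W_0^{-\top}w$. The Sherman–Morrison formula gives

$$\|W^\dagger e_1\|=\frac{\|W_0^{-1}v\|}{1+\|v\|^2}\le\frac{\|W_0^{-1}\|}{\|v\|}\le\frac1{|\langle w,a\rangle|},$$

where $a$ is a top right singular vector of $W_0^{-\top}$. The variable $\langle w,a\rangle$ is standard Gaussian. For large $C_1$ the right side is therefore at most $C_1$ with probability at least $0.99$.

(ii) Fix the internal randomness of the algorithm. Append the product $W^\top u$, so that success is determined by the transcript. After each product with $W^\top$, also multiply its answer by $W$.

Let $V$ and $X$ be the spans of the vectors to which $W^\top$ and $W$ have been applied. Then $W^\top V\subset X$, and $k:=\dim X^\perp\ge g/2$ for $g\geq 8$. Each product reveals linear functionals of $W$ chosen from the earlier answers. By induction, given the transcript, $P_{V^\perp}WP_{X^\perp}$ is a standard Gaussian map from $X^\perp$ to $V^\perp$.

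The vectors orthogonal to $u$ and to $WX$ form a space of dimension at least $g-1-\dim X=k$. Choose from the transcript a $k$-dimensional subspace $U$ of it. For $u'\in U$,

$$W^\top u'=P_{X^\perp}W^\top P_{V^\perp}u'.$$

If $P_{V^\perp}$ is not injective on $U$, then $W^\top$ vanishes on a unit vector of $U$. Otherwise, since $P_{V^\perp}$ is a contraction, the minimum of $\|W^\top u'\|$ over unit vectors in $U$ is at most the smallest singular value of a $k\times k$ Gaussian matrix. For large $g$, in either case, this minimum is at most $\tau/\sqrt g$ with conditional probability at least $\tau/4$.

If this happens and the algorithm succeeds, then $W^\top$ has norm at most $\tau\sqrt{2/g}$ on a plane. This forces $s_{\min}(W)\le\tau\sqrt{2/g}$. Therefore $\frac\tau4\,\mathbb P(\text{success})\le2\tau^2$, and $\mathbb P(\text{success})\le8\tau=0.05$. □

**Theorem 3.5** (cost of a run). *Let $\rho\in[0,1)$ and $\alpha\in\{2/3,1/2\}$. There are $c_0,S_0,J_1>0$, depending only on $\rho$, such that the following holds for all $J\ge J_1$ and $S\ge S_0$. There is a distribution on programs in $\mathcal C_\alpha$, with a common size $d\in[6\cdot2^J,10\cdot2^J]$ and a common saddle-point, on which every implementation of cost at most*

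$$c_0\min\Big\{d,\ \Big(\frac{S\sqrt d}{\log d}\Big)^{\alpha}\Big\}$$

*returns a run of length at least $S$ with probability at most $1/10$.*

*Proof.* Put $c_1=1/(4C_1(1+1/\tau))$ and $c_2=c_1(1-\rho)/384$. For a constant $\theta\in(0,1]$ to be fixed below and for $S\ge1$, set

$$g=\min\big\{N,\lfloor(\theta S\sqrt N/J)^\alpha\rfloor\big\},\qquad\lambda^J=c_2\sqrt N\,g^{1-1/\alpha}. \tag{11}$$

For large $J$ we have $g\ge\max\{J,g_0\}$ and $\lambda^J=O(N^{\alpha/2}J)$, uniformly in $S$. As $2^{1/3}<4/3$, this gives $\lambda\le4/3$. If $S\le J^3$, then $\lambda^J\ge c_2N^{\alpha/2}/J$. As $2^{1/4}>9/8$, in this case $\lambda\ge9/8$ for large $J$. In all cases,

$$gJ\lambda^{-J}\le\theta S/c_2. \tag{12}$$

Draw $W$ conditioned on the event in Lemma 3.4(i). Use (9) with $G=W/(3\sqrt g)$ if $\alpha=2/3$, and with $G=W/(2g)$ if $\alpha=1/2$. The program lies in $\mathcal C_\alpha$. A product with $A$ or $A^\top$ can be simulated by one product with $W$ or $W^\top$.

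Call $u$ a *certificate* if

$$u_1>0\quad\text{and}\quad\|G^\top u\|\le c_1g^{1-1/\alpha}u_1.$$

A certificate satisfies $\|W^\top u\|\le3c_1u_1$. It must then satisfy $\|W^\top u\|\le\tau\|u\|/\sqrt g$, since otherwise Lemma 3.4(i) would give $u_1\le C_1(1+1/\tau)\|W^\top u\|\le\frac34u_1$. By Lemma 3.4(ii), an algorithm with at most $g/4$ products finds a certificate with probability at most $0.05/0.95<1/10$.

Now consider a run with $S_K\ge S$. If $S\le J^3$, then $\sum_{j\le J}j\lambda^{-j}\le72$. If $S>J^3$, we use $\sum_{j\le J}j\lambda^{-j}\le J^2+gJ\lambda^{-J}$. In both cases Lemma 3.3 and (12) give

$$|\mu_0|\le32\Big(\frac{72}{S}+\frac1J+\frac{(C_1+1)\theta}{c_2}\Big).$$

Choose $\theta$ small and then $S_0,J_1$ large, so that the right side is at most $\beta/2$. By Lemma 3.2 and (11), $\eta$ is a certificate. The claim follows from the value of $g$. □

Theorem 3.5 limits the guarantee (6). The next result shows that the actual infeasibility stays large too.

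**Theorem 3.6** (stagnation of the ergodic iterate). *Let $\rho\in[0,1)$ and $\alpha\in\{2/3,1/2\}$. There are $c_0,\varepsilon_0>0$, depending only on $\rho$, such that for all large $J$ there is a distribution on programs in $\mathcal C_\alpha$, of size $d\in[6\cdot2^J,10\cdot2^J]$, with the following property. An implementation of cost at most $c_0(\sqrt d/\log d)^\alpha$ returns a run with*

$$d^{-1/2}\|[A\breve s-b]_+\|<\varepsilon_0$$

*with probability at most $1/10$.*

*Proof.* Use the preceding distribution with $S=1$ in (11), so that $\lambda\ge9/8$. We fix $\theta$ below. It suffices to consider runs for which $\eta$ is not a certificate. By Lemma 3.2 they satisfy $|\mu_0|>\beta/2$.

We first treat short runs. Lemma 3.1 gives

$$\mathcal E_k=\langle B\xi^\star,Y^k\rangle\le\tfrac73\cdot\tfrac{22}8S_KN\le7S_KN,$$

and hence $\|A\breve s\|^2\le28S_KN/(1-\rho)$. On level $J_0+1$ the entries of $B\xi^\star$ have modulus at least $\beta$. Therefore

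$$\|[-b]_+\|\ge\tfrac\beta8\sqrt{N/2^{J_0+1}}.$$

So there is $s_0>0$, depending only on $\rho$, such that $\|[A\breve s-b]_+\|$ is at least half this lower bound whenever $S_K\le s_0$.

If $S_K>s_0$, then Lemma 3.3 and (12) give, for each $j_1\le J$,

$$\frac\beta2<\sum_{j\le j_1}|\bar r_j|+\frac{32}{s_0}\Big(\sum_{j>j_1}j(8/9)^j+\frac{C_1\theta}{c_2}\Big).$$

Choose $j_1$ and $\theta$, depending only on $\rho$, so that the last term is at most $\beta/4$. Then $|\bar r_j|\ge\beta/(4j_1)$ for some $j\le j_1$, and

$$\|[A\breve s-b]_+\|=\frac{\|r\|}8\ge\frac{\beta}{32j_1}\sqrt{N/2^{j_1}}.$$

Since $N\ge d/10$, the claim follows. □

On the same programs PDHG gets below $\varepsilon_0$ with $O(1/\varepsilon_0)$ products, a number independent of $d$.

### 3.1 Limits of linearly convergent oracles

Linear convergence on each fixed subproblem is compatible with these bounds. A rate that is uniform in the dimension is not.

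**Corollary 3.7.** *There are absolute constants $\sigma,c_3>0$ with the following property. Let $\alpha\in\{2/3,1/2\}$ and let $d$ be large. Suppose that, on every program in $\mathcal C_\alpha$ of size at most $d$, a method for the first subproblem with $\sigma_0=\sigma$ produces after $t$ products a point $s_t$ with*

$$Q(s_t)-\min Q\le2(1-1/\kappa)^t\,(Q(0)-\min Q),$$

*where $\kappa\geq1$. Then $\kappa\ge c_3d^{\alpha/2}/\log^{1+\alpha}d$.*

*Proof.* Apply Theorem 3.5 with $\rho=1/2$, $\sigma=S=S_0$ and the largest $J$ such that $10\cdot2^J\le d$. On these programs $c=0$ and $Q(0)\le de^\sigma$. Since $\ell''\le2\ell+2$, the Hessian of $Q$ is bounded by some $L_Q=O(d)$ on the convex set $\{Q\le Q(0)\}$.

Once $2(1-1/\kappa)^t\le1$, the point $s_t$ lies in this set. Strong convexity gives

$$\|s_t-\hat x\|^2\le2(1-1/\kappa)^tL_Q\|\hat x\|^2.$$

Thus (7) holds after $O(\kappa\log d)$ products, and one more product yields $y^1$. This is a run of length $S_0$, so Theorem 3.5 gives the claim. □

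For the usual inner solvers an explicit sparse program suffices. We use the notion of a zero-respecting method from [2]. List the inner iterates of all outer steps as $s_1,s_2,\dots$, including the accepted points. Let $y_t$ be the multiplier that (2) assigns to $s_t$ in its outer step. For $c=0$, call the solver *zero-respecting* if

$$\operatorname{supp}s_t\subset\bigcup_{t'<t}\operatorname{supp}(A^\top y_{t'}).$$

This holds for any solver that starts at $x^k$ or $s^k$ and repeatedly minimizes a separable strictly convex model tangent to $Q$. Indeed, such a step leaves a coordinate unchanged if its partial derivative vanishes. Anisotropic proximal gradient with a separable reference function has this form, also when the model is built from the positive and negative parts of $A$.

**Proposition 3.8.** *Let $\rho\in[0,1)$ and let $J,S,c_0$ be as in Theorem 3.5. There is an explicit program in $\mathcal C_{1/2}$, of size $d\in[6\cdot2^J,10\cdot2^J]$ and with at most six nonzeros in each row and column, on which a zero-respecting solver needs at least*

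$$c_0\min\{d,(S\sqrt d/\log d)^{2/3}\}$$

*inner iterates to complete a run of length at least $S$.*

*Proof.* Use (11) with $\alpha=2/3$, and let $G$ have the columns $(e_i-e_{i+1})/2$. Then $\nu=\mathbf 1$ has $\|\nu\|_1=g$. As in the proof of Theorem 3.5, a run of length at least $S$ makes $\eta$ a certificate.

We claim that $s_t$ vanishes on both copies of $\zeta_i$ for $i\ge t$. This holds for $s_1=0$. If it holds up to $t$, then $y_1,\dots,y_t$ equal $1$ on the block rows of index greater than $t$. Their images under $A^\top$ thus vanish on $\zeta_i$ for $i>t$, which proves the claim.

With fewer than $g$ inner iterates we therefore have $\eta_g=0$. Then $\eta_1\le2\|G^\top\eta\|_1\le2\sqrt g\,\|G^\top\eta\|$. Since $c_1<1/2$, the vector $\eta$ is not a certificate. □

### 3.2 A near-optimal first-order oracle

We now show that both exponents in Theorem 3.5 are attained. For $F_0=0$, the rate in the next lemma is due to [8]. From that work we take the ideas of learning the matrix along the way and of regularizing around several earlier points. The step-size rule is a large-step condition in the sense of Monteiro and Svaiter [13].

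**Lemma 3.9** (composite games). *Let $\mathcal X\subset\mathbb R^n$ be the unit ball. Let $\mathcal P$ be a compact convex subset of the simplex in $\mathbb R^p$, $p\ge2$, that contains the barycenter. Let*

$$F(x,\pi)=F_0(x,\pi)+\langle\pi,Ex\rangle,$$

*where $F_0$ is known, continuous and convex-concave on $\mathcal X\times\mathcal P$, and the rows $E_j$ of $E$ have norm at most $1$. For each $t\ge1$, a deterministic algorithm with $5t$ products finds $(\bar x,\bar\pi)\in\mathcal X\times\mathcal P$ such that, for an absolute constant $C$,*

$$F(\bar x,\pi)-F(x,\bar\pi)\le Ct^{-3/2}\log^4(pt)\quad\text{for all }(x,\pi)\in\mathcal X\times\mathcal P.$$

*Proof.* For $z=(x,\pi)$ write $D(z,z')=\frac12\|x-x'\|^2+\mathrm{KL}(\pi,\pi')$. Let $\omega_l=1/(l(l+1))$, so that $\sum_{l\ge1}\omega_l=1$. Put $\Lambda=1+\log t$, and let $\theta\in(0,1/4]$ be fixed below. Set $z_k^+=(0,\mathbf 1/p)$ for $k\le0$ and $X_1=\{0\}$.

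*The algorithm.* At step $k=1,\dots,t$ the action of $E$ on the subspace $X_k$ is known. Put $E^k=EP_{X_k^\perp}$ and $(\tilde x,\tilde\pi)=z^+_{k-1}$. After two products the model

$$F_k(x,\pi)=F(x,\pi)-\langle\pi-\tilde\pi,E^k(x-\tilde x)\rangle$$

is known. For $\gamma\ge0$, let $z(\gamma)$ be the saddle-point on $\mathcal X\times\mathcal P$ of

$$\gamma F_k(x,\pi)+\sum_{l\ge1}\omega_l\Big(\tfrac12\|x-x^+_{k-l}\|^2-\mathrm{KL}(\pi,\pi^+_{k-l})\Big).$$

It is unique, and hence continuous in $\gamma$ by compactness. Its second component is positive, because $\mathcal P$ contains the barycenter and the entropy has infinite slope at zero.

Let $\delta(\gamma)=\sum_l\omega_lD(z(\gamma),z^+_{k-l})$. By continuity we can choose $\gamma_k\in(0,t^{3/2}]$ such that $\gamma_k^2\delta(\gamma_k)\le\theta$, with equality unless $\gamma_k=t^{3/2}$. Put $z_k=z(\gamma_k)$ and $\delta_k=\delta(\gamma_k)$. Define

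$$v=(E^k)^\top(\pi_k-\tilde\pi),\qquad v'=E^k(x_k-\tilde x),$$
$$x_k^+=x_k-\gamma_kv,\qquad\pi_k^+=\pi_k\exp(\gamma_kv')/\langle\pi_k,\exp(\gamma_kv')\rangle.$$

Let $a_k$ and $a_k'$ be the unit vectors along $v$ and $P_{X_k^\perp}(x_k-\tilde x)$, or zero if these vanish. Set $X_{k+1}=X_k+\operatorname{span}\{a_k,a_k'\}$. Computing $v$, $Ea_k$ and $Ea_k'$ takes three products and also determines $v'$. The output is the $\gamma_k$-weighted mean of the $z_k$.

*The basic inequality.* Let $z=(x,\pi)\in\mathcal X\times\mathcal P$. Optimality of $z_k$ and the three-point identity give

$$\gamma_k\big(F_k(x_k,\pi)-F_k(x,\pi_k)\big)\le\sum_l\omega_lD(z,z^+_{k-l})-D(z,z_k)-\delta_k.$$

Replacing $F_k$ by $F$ adds to the left side

$$\gamma_k\big(\langle v,x_k-x\rangle+\langle v',\pi-\pi_k\rangle\big)=D(z,z_k)-D(z,z_k^+)+\epsilon_k,$$

where $\epsilon_k:=D(z_k,z_k^+)$. Sum over $k$ and use $\sum_l\omega_l\min\{l,t\}\le\Lambda$. This gives

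$$\sum_k\gamma_k\big(F(x_k,\pi)-F(x,\pi_k)\big)\le\Lambda(\tfrac12+\log p)-\sum_k\delta_k+\sum_k\epsilon_k. \tag{13}$$

*The errors.* Let $\hat\pi$ be the entrywise maximum of $\pi_1,\dots,\pi_t,\pi_0^+,\dots,\pi_t^+$. Since $\omega_1=1/2$, we have $\gamma_k^2D(z_k,z^+_{k-1})\le2\theta$. Consequently

$$\gamma_k|v'_j|\le2\sqrt\theta\,|\langle E_j,a'_k\rangle|\le1.$$

Also $\|v\|=\langle\pi_k-\tilde\pi,Ea_k\rangle$. Cauchy–Schwarz and $\|\sqrt\pi-\sqrt{\pi'}\|^2\le\mathrm{KL}(\pi,\pi')$ give

$$\gamma_k^2\|v\|^2\le8\theta\sum_j\hat\pi_j\langle E_j,a_k\rangle^2.$$

From $e^u\le1+u+u^2$ for $|u|\le1$ we obtain $\epsilon_k\le\gamma_k^2\big(\frac12\|v\|^2+\sum_j\hat\pi_j(v_j')^2\big)$. The nonzero $a_k$ are orthonormal, and so are the nonzero $a_k'$. Bessel's inequality therefore yields

$$\sum_k\epsilon_k\le8\theta\|\hat\pi\|_1. \tag{14}$$

*The maximal weights.* Every real sequence with $f_k=f_0$ for $k\le0$ satisfies

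$$\max_{k\le t}|f_k-f_0|^2\le\tfrac92I\sum_{k=1}^t\sum_{l\ge1}\omega_l|f_k-f_{k-l}|^2,\qquad I=\lceil\log_2(t+1)\rceil. \tag{15}$$

To see this, fix $k$ and let $\bar f_i$ be the mean of $f$ on the window $\mathcal I_i=\{k-2^{i+1}+2,\dots,k-2^i+1\}$. Then $\bar f_0=f_k$ and $\bar f_I=f_0$. For $u\in\mathcal I_i$ and $u'\in\mathcal I_{i+1}$ we have $\omega_{u-u'}\ge1/(9\cdot4^i)$. Jensen's inequality gives

$$|\bar f_i-\bar f_{i+1}|^2\le\tfrac92\sum_{u\in\mathcal I_i,\,u'\in\mathcal I_{i+1}}\omega_{u-u'}|f_u-f_{u'}|^2.$$

Cauchy–Schwarz over $i<I$ proves (15).

Apply (15) to each coordinate of $\sqrt{\pi_k^+}$. We have $\pi_k\le e^2\pi_k^+$ and

$$\Big\|\sqrt{\pi^+_k}-\sqrt{\pi^+_{k-l}}\Big\|^2\le2\epsilon_k+2D(z_k,z^+_{k-l}).$$

Thus $\|\hat\pi\|_1\le C_2\Lambda(1+\sum_k\epsilon_k+\sum_k\delta_k)$ for an absolute $C_2\ge1$. With $\theta=1/(32C_2\Lambda)$, inequality (14) gives $\sum_k\epsilon_k\le\frac13(1+\sum_k\delta_k)$.

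*The rate.* The right side of (13) is now at most $\Theta-\frac23\sum_k\delta_k$, where $\Theta=\Lambda(\frac12+\log p)+\frac13$. Choosing $z$ as a saddle-point of $F$ shows that $\sum_k\delta_k\le3\Theta/2$. Either some $\gamma_k$ equals $t^{3/2}$, or Jensen's inequality gives

$$\sum_k\gamma_k=\sum_k\sqrt{\theta/\delta_k}\ge t^{3/2}\sqrt{2\theta/(3\Theta)}.$$

Dividing (13) by $\sum_k\gamma_k$ and using convex-concavity proves the claim. □

**Theorem 3.10** (matching upper bound). *Let $\rho\in(0,1)$ and $\alpha\in\{2/3,1/2\}$. On a program in $\mathcal C_\alpha$, a step of any size $\sigma>0$ that satisfies (2)–(4), taken from $z^0$ or from the end of any run, can be computed deterministically with*

$$O\Big(\big(1+(\sigma\sqrt d)^\alpha\big)\log^4\frac{(2+\sigma)d}{\rho}\Big)$$

*products.*

*Proof.* Up to a constant, $Q(x)=\frac12\|x\|^2+\langle q,x\rangle+H(\mathcal Ax)$, where

$$q=\sigma c-\nabla\psi(x^k),\qquad\mathcal A=\begin{pmatrix}\sigma A\\ I\end{pmatrix},\qquad H(u)=\sum_{j\le m}y^k_je^{u_j-\sigma b_j}+\sum_{i\le n}\chi(u_{m+i}).$$

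*Localization.* Let $\hat z=(\hat x,\hat y)$ be the exact step and put $\hat w=\nabla H(\mathcal A\hat x)$. Inequality (5), with tolerance zero for this step, gives

$$D_\Phi(z^\star,\hat z)+\tfrac12\|\hat x-x^k\|^2\le D_\Phi(z^\star,z^0)\le d.$$

Coordinatewise, convexity gives $y\le2D_\phi(a,y)+2$ for $a\in[0,1]$, and $\ell'(u)\le D_\ell(a,u)+\ell(a+1)$ for $|a|\le1$. Since $\chi'\le[\ell']_+$ and $\ell(a+1)\le5$, it follows that $\|\hat w\|_1\le7d$.

Let $\mathcal W=\{w\in\operatorname{dom}H^*:\|w\|_1\le8d\}$. This set is compact and $H^*$ is continuous on it. Each summand of $H$ satisfies $H_j''\le1+2H_j'$. Hence $(H_j^*)''(w_j)\ge1/(1+2w_j)$ in the interior of its domain. By Cauchy–Schwarz, $H^*$ is $1/\Gamma$-strongly convex on $\mathcal W$ for the $\ell_1$ norm, where $\Gamma=17d$.

On $\mathbb R^n\times\mathcal W$, the function

$$\mathcal L(x,w)=\tfrac12\|x\|^2+\langle q,x\rangle+\langle w,\mathcal Ax\rangle-H^*(w)$$

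has the saddle-point $(\hat x,\hat w)$ and satisfies

$$\mathcal L(x,\hat w)-\mathcal L(\hat x,w)\ge\tfrac12\operatorname{dist}(x,w)^2, \tag{16}$$

where $\operatorname{dist}(x,w)^2:=\|x-\hat x\|^2+\|w-\hat w\|_1^2/\Gamma$.

Let $w(x)$ maximize $\mathcal L(x,\cdot)$ over $\mathcal W$, and let $\tilde Q(x)$ be the maximum. The rows of $\mathcal A$ have norm at most $1+\sigma$. Thus $w(\cdot)$ is $\Gamma(1+\sigma)$-Lipschitz into $\ell_1$, and $\nabla\tilde Q$ is Lipschitz with constant $L_Q=1+\Gamma(1+\sigma)^2$.

The duality gap of $\mathcal L$ at $(x^k,w(x^k))$ equals $\frac12\|\nabla\tilde Q(x^k)\|^2$. So two products give a starting pair and a known radius $R$ with

$$\operatorname{dist}(x^k,w(x^k))\le R:=\|\nabla\tilde Q(x^k)\|\le L_Q\|x^k-\hat x\|.$$

*Halving the radius.* Suppose that $\operatorname{dist}(x_c,w_c)\le R$. Suppose also that $\mathcal A=\mathcal A_0+E$, where $\mathcal A_0$ is known and the rows of $E$ have norm at most $\varrho$. Substitute

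$$x=x_c+Rx',\qquad w=w_c+R\sqrt\Gamma(\pi_+-\pi_-),$$

where $\|x'\|\le1$ and $\pi$ ranges over the points of the simplex in $\mathbb R^{2d}$ for which $w\in\mathcal W$. This region contains $(\hat x,\hat w)$.

After two products, the only unknown term of $\mathcal L$ is $\langle w-w_c,E(x-x_c)\rangle$. Apply Lemma 3.9 to $\mathcal L/(R^2\varrho\sqrt\Gamma)$. By (16), its output has distance at most $R/2$, provided that

$$8C\varrho\sqrt\Gamma\,\log^4(2dt)\le t^{3/2}. \tag{17}$$

For $\alpha=2/3$, let $\mathcal A_0$ consist of the identity block alone. Then $\varrho=\sigma$.

For $\alpha=1/2$ we use the theorem of Garnaev and Gluskin [6]. It provides $Z\in\mathbb R^{t\times n}$ with $\|u\|\le C'\sqrt{\log(en)/t}\,\|u\|_1$ on $\ker Z$, where $C'$ is absolute. Compute $AZ^\top$ with $t$ products. Choose any $\tilde A$ with absolute row sums at most $1$ and $\tilde AZ^\top=AZ^\top$, and form $\mathcal A_0$ from $\tilde A$. Then we can take $\varrho=2C'\sigma\sqrt{\log(en)/t}$.

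In both cases (17) holds for some $t=O\big((1+(\sigma\sqrt d)^\alpha)\log^3((2+\sigma)d)\big)$.

*Passing the test.* After $O(\log(L_Q/\rho))$ halvings we have a point $s$ that satisfies the second inequality in (7). Then

$$\|w(s)-\hat w\|_1\le\tfrac12\|x^k-\hat x\|\le\sqrt{d/2}<d.$$

So the constraint $\|w\|_1\le8d$ is inactive at $w(s)$, and $\nabla Q(s)=\nabla\tilde Q(s)$. This gives the first inequality in (7). Two further products yield $y^{k+1}$ and $x^{k+1}$. □

A run of length $S$ is obtained from one step with $\sigma=S$, or by reading $A$ with $n$ products and solving the subproblem exactly. Together with Theorem 3.5 this shows that, for fixed $\rho\in(0,1)$ and $S\ge S_0$, the worst-case cost over programs in $\mathcal C_\alpha$ of size at most $d$ is $\min\{d,(S\sqrt d)^\alpha\}$, up to powers of $\log d$.

## 4 Conclusion

We have found the matrix-vector complexity of the entropic proximal augmented Lagrangian method with a fixed tolerance in $(0,1)$ on two classes of normalized linear programs. Up to logarithms, and for $T$ between $d^{\alpha/2}$ and $d$, the best sum of step-sizes that $T$ products can guarantee is $T^{1/\alpha}/\sqrt d$. Measured in products, the ergodic bound of [12] thus has order $3/2$ under a spectral norm bound and order $2$ under row and column sum bounds. In both cases it carries an unavoidable extra factor $\sqrt d$.

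The oracle that attains these orders solves auxiliary problems exactly, so we make no claim about its running time. Our lower bounds do not cover nonnegative matrices or primal kernels that grow faster than quadratically in both directions.
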